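\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{comment}{Comment}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\smallskip\noindent{\sc Proof:} }
\newcommand{\eop}{\textbf{Q.E.D.}\medskip}

\begin{document}

\title{A sharp eigenvalue test for switching between two descriptor systems with rank-one difference and arbitrary indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a stability test for a system that switches between two stable linear descriptor modes of arbitrary indices. We assume that the state, or a reduced state, is continuous during switching, and that the matrices $F_1,F_2$ governing it differ by a matrix of rank one. The system is shown to be globally uniformly exponentially stable if $F_1F_2$ has at most $(\kappa_1+\kappa_2)/2$ negative eigenvalues of odd multiplicity. Here $\kappa_i$ is the index of $F_i$ on the subspace reachable through the rank-one difference; it is the ordinary index of $F_i$ if either matrix is nonsingular. For all $\kappa_1,\kappa_2$, every larger count that can occur is attained by an unstable system. We give examples, including one that passes the test and has no quadratic Lyapunov function.
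\end{abstract}

\section{Introduction}

A descriptor system combines differential equations with algebraic constraints. When a switch closes in a circuit, or two bodies lock together, the constraints change, and the index of the model may change with them. This leads to switched systems whose modes have different indices.

General Lyapunov conditions for switched descriptor systems can be found in \cite{LT}. Simpler tests exist for two modes with a rank-one difference. For example, two Hurwitz matrices with such a difference have a common quadratic Lyapunov function exactly when their product has no negative eigenvalue \cite{SN,KN}. A version with one singular matrix is proved in \cite{SCW}, and index-one descriptor systems are treated in \cite{dim}. Building on these results, Sajja, Corless, Zeheb and Shorten \cite[Theorems 3 and 5]{SCZS} obtain tests for the index pairs $(0,1)$ and $(1,2)$. Besides continuity at switching, they assume controllability and observability, and they require a matrix product to have no negative eigenvalue and exactly one zero eigenvalue. They leave larger index differences and non-quadratic arguments for future work. Also close to our subject are \cite{MRR,MR}, which study modes of different orders, with resets, by means of linear matrix inequalities and positive realness. In particular, \cite{MRR} introduces positive-real completions, which are polynomial factors that make a transfer function positive real.

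Our approach is to count the negative eigenvalues. This is unavoidable, because a standard mode and an index-$k$ mode with rank-one difference always produce at least $\lfloor k/2\rfloor$ of them. We keep the stability, continuity and rank-one assumptions of \cite{SCZS}, drop the others, and prove stability whenever
\[
2\nu\le\kappa_1+\kappa_2
\]
(Theorem \ref{th:main}). Here $\nu$ counts the negative eigenvalues of odd multiplicity, and $\kappa_1,\kappa_2$ are the relative indices of Definition \ref{def:kappa}. We then show that no test based on these three numbers can do better (Theorem \ref{th:sharp}). The stability proof uses a polynomial multiplier, an idea which goes back to Popov's criterion and which underlies the completions of \cite{MRR}. The new points are that the admissible degree of the multiplier is $\kappa_1+\kappa_2$, that a multiplier can be read off from the spectrum, and that the resulting bound is optimal.

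\section{Preliminary Results}

We write $D=d/dt$ and $j=\sqrt{-1}$. A real polynomial is called Hurwitz if it has no root with $\re s\ge0$; nonzero constants are included.

The \emph{index} of a square matrix $F$ is the least $k\ge0$ such that $F^k$ and $F^{k+1}$ have the same rank, and $\cC(F)$ denotes the image of $F^k$. Let $G$ be the matrix that acts as the inverse of $F$ on $\cC(F)$ and as $-I$ on the complementary subspace $\ker F^k$. On any interval, the solutions of $F\dot z=z$ are exactly the solutions of
\begin{equation}\label{eq:G}
\dot z=Gz,\qquad z\in\cC(F).
\end{equation}
If $\det(I-sF)$ is Hurwitz, then $G$ is a Hurwitz matrix. A descriptor system $E\dot x=Ax$ is \emph{stable} if $\det(A-sE)$ is Hurwitz. In that case $A$ is nonsingular, and the index of $(E,A)$ is the index of $A^{-1}E$.

\subsection{Switched descriptor systems with a rank-one difference}

We study the system
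\begin{equation}\label{eq:sys}
E_{\sigma(t)}\dot x=A_{\sigma(t)}x,\qquad \sigma(t)\in\{1,2\},
\end{equation}
with $E_i,A_i\in\R^{n\times n}$. The signal $\sigma$ has finitely many switches in each bounded interval, $\sigma$ and $x$ are continuous from the right, and \eqref{eq:sys} holds between switches. The system is \emph{globally uniformly exponentially stable} (GUES) if there are $C,\lambda>0$ such that $\|x(t)\|\le Ce^{-\lambda(t-t_0)}\|x(t_0)\|$ for all $\sigma$, all solutions and all $t\ge t_0$.

Following \cite{dim,SCZS}, fix decompositions $E_i=X_iY_i^T$ with $X_i,Y_i\in\R^{n\times r}$, and put
\[
F_i=Y_i^TA_i^{-1}X_i,\qquad z=Y_\sigma^Tx .
\]
The decompositions need not have full rank. The choice $X_i=E_i$, $Y_i=I$ gives $F_i=A_i^{-1}E_i$ and $z=x$. Throughout this section we make three assumptions.
\begin{itemize}
\item[(a)] Both modes $(E_i,A_i)$ are stable.
\item[(b)] $z$ is continuous during switching.
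\item[(c)] $F_2=F_1-gh^T$ for some nonzero $g,h\in\R^r$.
\end{itemize}

The polynomials $\chi_i(s)=\det(I-sF_i)=\det(I-sA_i^{-1}E_i)$ are Hurwitz by (a). Let $\cC_i=\cC(F_i)$, and let $G_i$ be associated with $F_i$ as in \eqref{eq:G}. In mode $i$ we have $x=A_i^{-1}X_i\dot z$. Hence $z$ is a continuous solution of the \emph{reduced system}
\begin{equation}\label{eq:red}
F_{\sigma(t)}\dot z=z ,
\end{equation}
and $x=A_\sigma^{-1}X_\sigma G_\sigma z$. Each of $\|x\|$, $\|z\|$ is therefore bounded by a constant multiple of the other, and \eqref{eq:sys} is GUES if \eqref{eq:red} is. Solutions of \eqref{eq:red} are always understood to be continuous, so switching takes place in $\cC_1\cap\cC_2$.

The reachable subspace $\mathcal S=\operatorname{span}\{g,F_1g,F_1^2g,\dots\}$ is invariant under both $F_1$ and $F_2$. Let $m\ge1$ be its dimension.

\begin{definition}\label{def:kappa}
The \emph{relative index} $\kappa_i$ is the index of the restriction of $F_i$ to $\mathcal S$, and $K=\kappa_1+\kappa_2$. The number of distinct negative real eigenvalues of $F_1F_2$ that have odd algebraic multiplicity is denoted by $\nu$.
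\end{definition}

For $p(s)=1+a_1s+\dots+a_ms^m$, where $a_m$ may vanish, put
\[
\Gamma_m(p)=\begin{bmatrix}-a_1&\cdots&-a_{m-1}&-a_m\\1&&&0\\&\ddots&&\vdots\\&&1&0\end{bmatrix},
\qquad\text{so that}\quad \det(I-s\Gamma_m(p))=p(s).
\]
A companion matrix has one Jordan block for each eigenvalue, so $\Gamma_m(p)$ has index $m-\deg p$. The next lemma is a form of the controllability decomposition; $e_1$ denotes the first unit vector.

\begin{lemma}\label{lem:form}
There are coordinates $z=(\xi,\zeta)\in\R^m\times\R^{r-m}$ in which
\begin{equation}\label{eq:form}
F_i=\begin{bmatrix}\Gamma_m(p_i)&e_1b_i^T\\0&F_0\end{bmatrix},\qquad i=1,2.
\end{equation}
The polynomials $p_i$ and $\chi_0(s)=\det(I-sF_0)$ are Hurwitz, $\chi_i=p_i\chi_0$, and $\deg p_i=m-\kappa_i$. If $[F_1\ \ g]$ has rank $r$, then $\kappa_i$ is the index of $F_i$ for $i=1,2$. This rank condition holds if $F_1$ or $F_2$ is nonsingular, and also if $(F_1,g)$ is controllable.
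\end{lemma}

\pf The vectors $g,\dots,F_1^{m-1}g$ form a basis of $\mathcal S$. Choose $u$ with $u^TF_1^lg=0$ for $0\le l<m-1$ and $u^TF_1^{m-1}g=1$. Put $\xi_k=u^TF_1^{m-k}z$ for $1\le k\le m$. On the above basis these functionals have a triangular matrix with unit diagonal. Together with coordinates $\zeta$ on $\R^r/\mathcal S$, they are thus coordinates on $\R^r$.

For $k\ge2$ we have $\xi_k(F_1z)=\xi_{k-1}(z)$, which gives \eqref{eq:form} for $F_1$. Since $g=(e_1,0)$, the matrix $F_2$ differs from $F_1$ only in its first row. The statements about the polynomials follow.

If $[F_1\ \ g]$ has rank $r$, then $F_0$ is onto and hence nonsingular. The generalized null space of $F_i$ then lies in $\mathcal S$, so $F_i$ has index $\kappa_i$. For the last sentence, note that $[F_1\ \ g]$ and $[F_2\ \ g]$ have the same image, and that this image contains $\mathcal S$. \eop

We use these coordinates, and the Euclidean norm in them, from now on. If $m=r$, all terms in $\zeta$ are absent. Let $G_0$ be the Hurwitz matrix associated with $F_0$ as in \eqref{eq:G}, and put $w=\xi_1$. By \eqref{eq:form}, every solution of \eqref{eq:red} satisfies
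\begin{equation}\label{eq:scalar}
\xi=(w,Dw,\dots,D^{m-1}w),\qquad \dot\zeta=G_0\zeta,\qquad
p_i(D)w=b_i^TG_0\zeta\ \text{ in mode } i.
\end{equation}

Next we describe $\nu$ in the frequency domain. Let
\[
R(\tau)=\det(I+\tau F_1F_2),\qquad H(\omega)=\chi_1(j\omega)\chi_2(-j\omega).
\]
Then $R(0)=1$, and $\nu$ is the number of sign changes of $R$ on $(0,\infty)$. Identities of the type \eqref{eq:det} below are familiar from the standard case \cite{SN,KN}.

\begin{lemma}\label{lem:count}
For all real $\omega$,
\begin{equation}\label{eq:det}
R(\omega^2)=\re H(\omega).
\end{equation}
With $\delta=|\kappa_1-\kappa_2|$ we have $\nu\ge\lfloor\delta/2\rfloor$. If $\delta$ is even, then $\nu\equiv\delta/2\pmod 2$.
\end{lemma}

\pf By (c), $(I\mp sF_1)(I\pm sF_2)=I-s^2F_1F_2\mp s\,gh^T$. The determinant is affine along a rank-one direction, so
\[
\chi_1(s)\chi_2(-s)+\chi_1(-s)\chi_2(s)=2\det(I-s^2F_1F_2).
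\]
Setting $s=j\omega$ gives \eqref{eq:det}.

The $\chi_i$ are Hurwitz, and their degrees differ by $\delta$ by Lemma \ref{lem:form}. The continuous argument of $H$ therefore starts at $0$ when $\omega=0$ and tends to $\pm\delta\pi/2$ as $\omega\to\infty$. It reaches in turn the values $\pm l\pi$ for the integers $0\le l<\delta/2$, and there $\re H$ has sign $(-1)^l$. If $\delta$ is even, $\re H$ has sign $(-1)^{\delta/2}$ for large $\omega$. Both claims about $\nu$ follow. \eop

\subsection{Multipliers and Lyapunov functions}

A symmetric matrix $P$ is a \emph{common Lyapunov matrix} for \eqref{eq:red} if $z^TPz>0$ and $z^TPG_iz<0$ for all nonzero $z\in\cC_i$, $i=1,2$. A \emph{multiplier} is a real polynomial $\mu$ of degree at most $K$. For a multiplier $\mu$ put
\[
\rho_\mu(\omega)=\re\,[\mu(j\omega)p_1(j\omega)p_2(-j\omega)].
\]
This is an even polynomial of degree at most $2m$. It has the same sign as $\re[\mu(j\omega)H(\omega)]=|\chi_0(j\omega)|^2\rho_\mu(\omega)$. The following lemma turns a multiplier into a quadratic form, using the two-variable polynomial calculus of \cite{WT}.

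\begin{lemma}\label{lem:V}
Let $\mu$ be a multiplier with $\rho_\mu(\omega)=\sum_k|\ell_k(j\omega)|^2$, where the $\ell_k$ are finitely many real polynomials of degree at most $m$. Then there are a quadratic form $V(\xi)$ and a constant $c_1$ such that, along every solution of \eqref{eq:red} and away from the switching times,
\begin{equation}\label{eq:Vdot}
\dot V\le-\sum_k(\ell_k(D)w)^2+c_1\|z\|\,\|\zeta\|.
\end{equation}
\end{lemma}

\pf Because $\deg\mu\le\kappa_1+\kappa_2$, there are real numbers $M_{ab}$ with
\begin{equation}\label{eq:M}
\mu(s)=\sum_{a=0}^{\kappa_1}\sum_{b=0}^{\kappa_2}M_{ab}\,s^a(-s)^b .
\end{equation}
Consider
\[
\Phi(s,v)=\frac12\sum_{a,b}M_{ab}\big[s^ap_1(s)v^bp_2(v)+v^ap_1(v)s^bp_2(s)\big]-\sum_k\ell_k(s)\ell_k(v).
\]
By Lemma \ref{lem:form}, $\Phi$ has degree at most $m$ in each variable. By hypothesis $\Phi(j\omega,-j\omega)=0$ for all real $\omega$. Hence $\Phi=(s+v)\Psi$, where $\Psi$ is a real polynomial of degree at most $m-1$ in each variable.

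Replace each monomial $s^av^b$ by $(D^aw)(D^bw)$. This turns $\Psi$ into a quadratic form $V(\xi)$, and it turns multiplication by $s+v$ into differentiation. Thus
\[
\dot V=\sum_{a,b}M_{ab}\,\big(D^ap_1(D)w\big)\big(D^bp_2(D)w\big)-\sum_k(\ell_k(D)w)^2 .
\]
All factors in the first sum are bounded by multiples of $\|z\|$, since $\dot z=G_\sigma z$. By \eqref{eq:scalar}, in either mode one factor of each product is a linear function of $\zeta$. This proves \eqref{eq:Vdot}. \eop

We also recall the projection lemma.

\begin{lemma}[\cite{GA}]\label{lem:proj}
Let $\Theta=\Theta^T$, $U_1$ and $U_2$ be real matrices with the same number of columns. There is a real $M$ with $\Theta-U_1^TMU_2-U_2^TM^TU_1<0$ if and only if $\Theta$ is negative definite on $\ker U_1$ and on $\ker U_2$.
\end{lemma}

\begin{theorem}\label{th:mult}
Suppose that (a)--(c) hold.
\begin{itemize}
\item[(i)] If there is a multiplier $\mu$ such that $\re[\mu(j\omega)H(\omega)]$ is nonnegative on $\R$ and not identically zero, then \eqref{eq:sys} is GUES.
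\item[(ii)] System \eqref{eq:red} has a common Lyapunov matrix if and only if there is a multiplier $\mu$ such that $\re[\mu(j\omega)H(\omega)]>0$ for all real $\omega$.
\end{itemize}
\end{theorem}

\pf Let $Q>0$ solve $G_0^TQ+QG_0=-I$, and let $L=\max_{i=0,1,2}\|G_i\|$. Over a time interval of length at most one, each of $\|z\|$ and $\|\zeta\|$ changes by a factor between $e^{-L}$ and $e^L$.

\smallskip\emph{Part (i).} By spectral factorization, $\rho_\mu(\omega)=|\ell(j\omega)|^2$ for a nonzero real polynomial $\ell$ of degree at most $m$ whose roots all satisfy $\re s\ge0$. In particular, $\ell$ is coprime to $p_1$ and to $p_2$. We claim that there is an $\epsilon>0$ such that every solution of \eqref{eq:red} on $[0,1]$ satisfies
\begin{equation}\label{eq:obs}
\int_0^1(\ell(D)w)^2\,dt+\|\zeta(0)\|^2\ge\epsilon\|z(0)\|^2 .
\end{equation}

Suppose not. Then there are solutions $z_l$ with $\|z_l(0)\|=1$, $\zeta_l(0)\to0$ and $\ell(D)w_l\to0$ in $L^2(0,1)$. Both $z_l$ and $\dot z_l$ are uniformly bounded. Along a subsequence, $z_l\to z$ uniformly and $\dot z_l\to\dot z$ weakly in $L^2$. The limit has $\zeta=0$, $\xi=(w,\dots,D^{m-1}w)$ and $\|\xi(0)\|=1$. It also satisfies $\ell(D)w=0$, so $w$ is analytic. By \eqref{eq:scalar},
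\begin{equation}\label{eq:prod}
\big(p_1(D)w_l-b_1^TG_0\zeta_l\big)\big(p_2(D)w_l-b_2^TG_0\zeta_l\big)=0\quad\text{almost everywhere}.
\end{equation}
Both factors converge weakly in $L^2$, and at least one converges strongly:
\begin{itemize}
\item If $K\ge1$, some $p_i$ has degree less than $m$, and its factor converges uniformly.
\item If $K=0$, then $\mu$ is a nonzero constant and $\deg p_1=\deg p_2=m$. Hence $\deg\rho_\mu=2m$ and $\deg\ell=m$. Since $\ell(D)w_l$ and the derivatives of order less than $m$ converge in $L^2$, so does $D^mw_l$.
\end{itemize}
We may therefore pass to the limit in \eqref{eq:prod} and obtain $(p_1(D)w)(p_2(D)w)=0$. By analyticity, $p_i(D)w\equiv0$ for some $i$. As $\ell$ and $p_i$ are coprime, $w\equiv0$. This contradicts $\|\xi(0)\|=1$ and proves \eqref{eq:obs}.

Take $V$ from Lemma \ref{lem:V}. Integrate \eqref{eq:Vdot} over $[t,t+1]$, using the continuity of $z$, and apply \eqref{eq:obs} to the shifted solution. With constants $c_2,c_3$ independent of the solution, we get
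\begin{align*}
V(\xi(t+1))-V(\xi(t))&\le-\epsilon\|z(t)\|^2+\|\zeta(t)\|^2+c_2\|z(t)\|\,\|\zeta(t)\|\\
&\le-\tfrac{\epsilon}{2}\|z(t)\|^2+c_3\|\zeta(t)\|^2 .
\end{align*}
Over the same interval $\zeta^TQ\zeta$ decreases by at least $e^{-2L}\|\zeta(t)\|^2$. Hence $W=V+c_3e^{2L}\zeta^TQ\zeta$ satisfies
\begin{equation}\label{eq:W}
W(z(t+1))\le W(z(t))-\tfrac\epsilon2\|z(t)\|^2 .
\end{equation}
For $z_0\in\cC_i$, the solution that starts at $z_0$ and stays in mode $i$ tends to zero. Summing \eqref{eq:W} along it gives $W(z_0)\ge\frac\epsilon2\|z_0\|^2$. Thus $\frac\epsilon2\|z\|^2\le W(z)\le c_4\|z\|^2$ on $\cC_1\cup\cC_2$ for some $c_4>\epsilon$, and every solution stays in this set. By \eqref{eq:W}, $W(z(t+1))\le(1-\epsilon/(2c_4))W(z(t))$. Together with the bound $e^L$ on growth over unit intervals, this proves GUES.

\smallskip\emph{Part (ii), sufficiency.} Let $\rho_\mu>0$ on $\R$. The polynomial $\rho_{s^K}$ has degree exactly $2m$, so one of $\rho_{\pm s^K}$ is positive outside a compact set. After adding a small positive multiple of the corresponding $\pm s^K$ to $\mu$, we may assume that $\rho_\mu>0$ and $\deg\rho_\mu=2m$. For small $\epsilon>0$ the polynomial $\rho_\mu-\epsilon\sum_{k=0}^{m-1}\omega^{2k}$ is then nonnegative and has a spectral factor. Lemma \ref{lem:V} gives $\dot V\le-\epsilon\|\xi\|^2+c_1\|z\|\|\zeta\|$. For large $\Lambda$, the form $W=V+\Lambda\zeta^TQ\zeta$ satisfies $\dot W\le-\frac\epsilon2\|z\|^2$ in both modes. Integration along solutions of mode $i$ shows that $W$ is positive definite on $\cC_i$.

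\smallskip\emph{Part (ii), necessity.} Let $P$ be a common Lyapunov matrix, and let $\xi^TP_0\xi$ be the restriction of $z^TPz$ to $\zeta=0$. For $y=(y_0,\dots,y_m)^T$ define the symmetric matrix $\Theta$ by
\[
y^T\Theta y=2\,(y_0,\dots,y_{m-1})\,P_0\,(y_1,\dots,y_m)^T .
\]
Let the rows of $U_i$ be the coefficient vectors of $s^ap_i(s)$, $0\le a\le\kappa_i$. The vectors in $\ker U_i$ are exactly the vectors $(w,\dots,D^mw)(0)$ with $p_i(D)w=0$. For such a $w$, the function $(\xi,0)$ is a solution of mode $i$, and $\xi(0)\ne0$ unless $w\equiv0$. So $\Theta$ is negative definite on $\ker U_i$.

Take $M$ from Lemma \ref{lem:proj} and define $\mu$ by \eqref{eq:M}. The complex vector $y=(1,j\omega,\dots,(j\omega)^m)^T$ satisfies $y^*\Theta y=0$. Therefore $0<\re(y^*U_2^TM^TU_1y)=\rho_\mu(\omega)$. \eop

\section{Main results}

We first state the eigenvalue test and compare it with the tests of \cite{SCZS}. We then prove that its bound is optimal for all indices. The test follows from Lemma \ref{lem:count} and Theorem \ref{th:mult}.

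\begin{theorem}\label{th:main}
Consider system \eqref{eq:sys}, with decompositions $E_i=X_iY_i^T$, $X_i,Y_i\in\R^{n\times r}$, and $F_i=Y_i^TA_i^{-1}X_i$. Assume the following.
\begin{itemize}
\item[(a)] Both modes are stable.
\item[(b)] $Y_\sigma^Tx$ is continuous during switching.
\item[(c)] $F_1-F_2$ has rank one.
\item[(d)] The number $\nu$ of distinct negative eigenvalues of $F_1F_2$ of odd algebraic multiplicity and the relative indices $\kappa_1,\kappa_2$ satisfy
\[
2\nu\le\kappa_1+\kappa_2 .
\]
\end{itemize}
Then \eqref{eq:sys} is GUES.
\end{theorem}

\pf Write the eigenvalues counted by $\nu$ as $-1/\tau_1,\dots,-1/\tau_\nu$. The positive roots of $R$ of odd multiplicity are then $\tau_1,\dots,\tau_\nu$. By (d),
\[
\mu(s)=\prod_{l=1}^{\nu}(s^2+\tau_l)
\]
is a multiplier; it equals $1$ if $\nu=0$. It is real on the imaginary axis, so \eqref{eq:det} gives
\[
\re[\mu(j\omega)H(\omega)]=R(\omega^2)\prod_{l=1}^\nu(\tau_l-\omega^2).
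\]
The right side is positive at $\omega=0$, and all its real roots have even multiplicity. It is therefore nonnegative, and Theorem \ref{th:mult}(i) applies. \eop

\begin{corollary}\label{cor}
Suppose that (a)--(c) hold and that, for some $k\ge0$, one of the following is true.
\begin{itemize}
\item[(i)] $Y_1=Y_2=I$, and the modes have indices $0$ and $k$.
\item[(ii)] All $X_i,Y_i$ have full column rank, and the modes have indices $1$ and $k+1$.
\end{itemize}
Then $\nu\ge\lfloor k/2\rfloor$. If equality holds, \eqref{eq:sys} is GUES.
\end{corollary}

\pf In case (ii), $(A_i^{-1}E_i)^{l+1}=A_i^{-1}X_iF_i^lY_i^T$ has the same rank as $F_i^l$, so the reduction lowers each index by one, as noted in \cite{dim}. In both cases, then, $F_1$ is nonsingular and $F_2$ has index $k$. Lemma \ref{lem:form} gives $\kappa_1=0$ and $\kappa_2=k$. Now apply Lemma \ref{lem:count} and Theorem \ref{th:main}. \eop

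\begin{comment}
Theorems 3 and 5 of \cite{SCZS} are contained in the case $k=1$ of Corollary \ref{cor}. Even in that case, the corollary removes the controllability, observability and zero-eigenvalue hypotheses, and it allows negative eigenvalues of even multiplicity. For $k\ge2$, the requirement of no negative eigenvalues could never be met.
\end{comment}

\subsection*{Sharpness of the test}

Switching that is confined to a subspace can destabilize two stable systems; a three-dimensional example with switching on a plane is given in \cite{CFPT}. We need such examples for prescribed indices and prescribed $\nu$.

Fix integers $k_1,k_2\ge0$. In this subsection $K=k_1+k_2$. A \emph{configuration of order} $q\ge1$ consists of numbers $T_1,T_2>0$, nonzero real polynomials $\alpha,\beta$ of degree at most $q$, and Hurwitz polynomials $p_1,p_2$ with $p_i(0)=1$ and degrees
\[
d_1=k_2+q+1,\qquad d_2=k_1+q+1 .
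\]
We require the roots of $p_i$ to be distinct and to be simple zeros of $\Delta_i$, where
\[
\Delta_1(s)=\alpha(s)-\beta(s)e^{-sT_1},\qquad \Delta_2(s)=\beta(s)-2\alpha(s)e^{-sT_2}.
\]
Put $m=K+q+1$, $N=d_1+d_2$ and $T=T_1+T_2$. The system of the configuration is \eqref{eq:sys} with
\begin{equation}\label{eq:comp}
E_i=\Gamma_m(p_i),\qquad A_i=Y_i=I .
\end{equation}
Its modes are stable and have indices $m-d_i=k_i$. Moreover $E_1-E_2=e_1h^T$ for some $h$, and $(E_1,e_1)$ is controllable. So $\kappa_i=k_i$ and $\chi_i=p_i$.

\begin{lemma}\label{lem:grow}
The system of a configuration has a nonzero continuous solution with $x(t+T)=2x(t)$ for all $t$. In particular, $E_1\ne E_2$.
\end{lemma}

\pf Let $\gamma$, $\gamma_1$ and $\gamma_2$ be the impulse responses of $1/(p_1p_2)$, $1/p_1$ and $1/p_2$. Thus $\gamma(t)=0$ for $t\le0$, and for $t>0$ it is the sum of the residues of $e^{st}/(p_1(s)p_2(s))$; similarly for $\gamma_i$. The function $\gamma$ is of class $C^{N-2}$, and its derivative of order $N-1$ jumps at $0$. For $t\neq0$ we have $p_2(D)\gamma=\gamma_1$ and $p_1(D)\gamma=\gamma_2$. Define
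\begin{equation}\label{eq:w}
w(t)=\sum_{l\in\mathbb Z}2^l\big[\alpha(D)\gamma(t-lT)-\beta(D)\gamma(t-lT-T_1)\big].
\end{equation}
On a bounded interval the terms vanish for large $l$. As $l\to-\infty$ they decay geometrically, as does each of their derivatives. Since $N-2-q=m-1$, the function $w$ is of class $C^{m-1}$. It is smooth away from the points $lT$ and $lT+T_1$, and $w(t+T)=2w(t)$. Near $t=0$, the function $\alpha(D)\gamma(t)$ is not smooth while the rest of the sum is. Hence $w\not\equiv0$.

Away from the points $lT$ and $lT+T_1$, we have $p_2(D)w(t)=\sum_l2^lf_1(t-lT)$, where
\[
f_1(t)=\alpha(D)\gamma_1(t)-\beta(D)\gamma_1(t-T_1).
\]
This function vanishes for $t<0$. For $t>T_1$ it is the sum of the residues of the entire function $\Delta_1(s)e^{st}/p_1(s)$, so it vanishes there too. Thus $p_2(D)w=0$ on each interval $(lT+T_1,(l+1)T)$.

Now pair the $\beta$-term of index $l$ in \eqref{eq:w} with the $\alpha$-term of index $l+1$. This gives $p_1(D)w(t)=-\sum_l2^lf_2(t-lT-T_1)$, where
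\[
f_2(t)=\beta(D)\gamma_2(t)-2\alpha(D)\gamma_2(t-T_2).
\]
Because $\Delta_2/p_2$ is entire, $f_2$ vanishes outside $[0,T_2]$. Thus $p_1(D)w=0$ on each interval $(lT,lT+T_1)$.

Let $\sigma=1$ on the intervals $[lT,lT+T_1)$ and $\sigma=2$ elsewhere. Then $x=(w,\dots,D^{m-1}w)$ is the required solution. It could not exist if the two stable modes were equal. \eop

By Lemma \ref{lem:count}, the parity condition in the next theorem holds for every system that satisfies (a)--(c).

\begin{theorem}\label{th:sharp}
Let $k_1,k_2,\nu_0\ge0$ be integers with $2\nu_0>k_1+k_2$. If $k_1+k_2$ is even, assume also that $\nu_0\equiv(k_1-k_2)/2\pmod2$. Then there is a system \eqref{eq:sys} with the following properties.
\begin{itemize}
\item It satisfies (a)--(c) with $Y_1=Y_2=I$.
\item Mode $i$ has index and relative index $k_i$, and $\nu=\nu_0$.
\item Under a periodic switching signal it has a continuous solution that grows exponentially.
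\end{itemize}
\end{theorem}

\pf By Lemma \ref{lem:grow}, it suffices to find a configuration with $\nu=\nu_0$. For any configuration, $R(\omega^2)=\re[p_1(j\omega)p_2(-j\omega)]$, so $\deg R\le\lfloor N/2\rfloor$. Call the configuration \emph{simple} if $R$ has $\lfloor N/2\rfloor$ distinct real roots. We construct simple configurations for the smallest values of $\nu_0$, and then show how to increase $\nu$ by two.

\smallskip\emph{Step 1: a configuration of order one.} Take
\[
\alpha=-c,\qquad\beta=s,\qquad T_1=1,\qquad T_2=e^{-2}/c,
\]
where $c>1+2\pi(K+2)$. The zeros of $\Delta_1$ are the numbers $-v$ with $ve^v=c$. The zeros of $\Delta_2$ are the numbers $ce^2v$ with $ve^v=-2e^{-2}$. All are simple, because $ve^v$ has its only critical point at $v=-1$, which solves neither equation.

We locate some of them by a standard parametrization \cite{Lambert}. For real $y$ with $\sin y\ne0$ and $v=-y\cot y+jy$,
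\[
ve^v=-\frac{y}{\sin y}\,e^{-y\cot y}.
\]
For each $l\ge1$, this takes every positive value on $(2l-1)\pi<y<2l\pi$ and every negative value on $2l\pi<y<(2l+1)\pi$.

Consequently $ve^v=c$ has a positive root and $K+2$ conjugate pairs of nonreal roots with imaginary parts less than $2\pi(K+2)$ in modulus. These roots satisfy $0<\re v\le\log c$. Indeed, $\re v\le0$ would give $|ve^v|\le1+2\pi(K+2)$, and $\re v>\log c$ would give $|ve^v|>c$. Choose $d_1=k_2+2$ of them, closed under conjugation, and let the corresponding zeros of $\Delta_1$ be the roots of $p_1$.

The equation $ve^v=-2e^{-2}$ has the root $-2$ and infinitely many conjugate pairs of nonreal roots with $|v|>1$. They all have $\re v<0$, since $e^{\re v}=2e^{-2}/|v|$. Choose $d_2=k_1+2$ of them, closed under conjugation and independent of $c$, and let the corresponding zeros of $\Delta_2$ be the roots of $p_2$.

This is a configuration of order one. Let $-\theta_i$ be the sum of the roots of $p_i$. Then $\theta_1\le d_1\log c$, while $\theta_2$ is a fixed positive multiple of $c$. We take $c$ so large that $\theta_2>\theta_1$.

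\smallskip\emph{Step 2: its eigenvalue count.} Here $N=K+4$. Put $d=\lfloor N/2\rfloor=\lfloor K/2\rfloor+2$. The system is not GUES by Lemma \ref{lem:grow}, so $2\nu>K$ by Theorem \ref{th:main}. Also $\nu\le\deg R\le d$. Hence $\nu\in\{d-1,d\}$. Up to a positive factor,
\[
p_1(s)p_2(-s)=(-1)^{d_2}\big(s^N+(\theta_1-\theta_2)s^{N-1}+\cdots\big),
\]
so $\deg R=d$ for either parity of $N$. A real polynomial of degree $d$ with at least $d-1$ distinct real roots of odd multiplicity has $d$ distinct real roots. The configuration is therefore simple.

If $K$ is even, exactly one of $d-1=K/2+1$ and $d=K/2+2$ has the parity required by Lemma \ref{lem:count}. So $\nu$ is the smallest value of $\nu_0$ allowed in the theorem.

If $K$ is odd, the leading coefficient of $R$ has sign $(-1)^{d_2+d+1}$. As $R(0)=1$, we get $\nu\equiv d_2+d+1\pmod 2$. Thus $\nu=(K+1)/2$ if $k_1$ is even, and $\nu=(K+3)/2$ if $k_1$ is odd. We may also carry out the construction for the pair $(k_2,k_1)$ and interchange the two modes at the end of the proof. This does not affect $\nu$, because $F_1F_2$ and $F_2F_1$ have the same characteristic polynomial. Since $k_1$ and $k_2$ have opposite parities, both starting values are available.

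\smallskip\emph{Step 3: increasing the count by two.} Given a simple configuration of order $q$, we construct a simple configuration of order $q+2$ with count $\nu+2$. Choose $\Omega>0$ such that $R(\Omega^2)\ne0$ and none of $\alpha,\beta,\Delta_1,\Delta_2$ vanishes at $j\Omega$. For $s_1,s_2$ near $j\Omega$, we seek real monic quadratics $\phi,\psi$ such that
\[
\tilde\Delta_1=\alpha\phi-\beta\psi e^{-sT_1}\ \text{ vanishes at }s_1,\qquad
\tilde\Delta_2=\beta\psi-2\alpha\phi e^{-sT_2}\ \text{ vanishes at }s_2 .
\]
These are four real linear equations for four real coefficients. When $s_1=s_2=j\Omega$, we can take the complex numbers $\phi(j\Omega),\psi(j\Omega)$ as unknowns. The equations are then homogeneous, with determinant
\[
\alpha(j\Omega)\beta(j\Omega)\,(1-2e^{-j\Omega T})\neq0 .
\]
Their unique solution is $\phi=\psi=s^2+\Omega^2$. Hence there is a unique solution for all nearby $(s_1,s_2)$, and it depends continuously on $(s_1,s_2)$.

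As $s_1,s_2\to j\Omega$, the function $\tilde\Delta_i$ tends to $(s^2+\Omega^2)\Delta_i$ locally uniformly. The roots of $p_i$ and the points $\pm j\Omega$ are simple zeros of this limit. By Rouch\'e's theorem, $\tilde\Delta_i$ has exactly one zero near each of them, and this zero is simple. Those near $\pm j\Omega$ are $s_i$ and $\bar s_i$. The others are closed under conjugation and are the roots of a Hurwitz polynomial $\hat p_i$, close to $p_i$, with $\hat p_i(0)=1$. Put
\[
\tilde p_i(s)=\hat p_i(s)(1-s/s_i)(1-s/\bar s_i),\qquad s_i=-\eta+j\Omega_i .
\]
Define $\hat R$ and $\tilde R$ from $\hat p_1,\hat p_2$ and $\tilde p_1,\tilde p_2$ by the same formula as $R$. For $\eta=0$,
\[
\tilde R(\tau)=\hat R(\tau)(1-\tau/\Omega_1^2)(1-\tau/\Omega_2^2).
\]
Fix $\Omega_1\ne\Omega_2$ close to $\Omega$. Then $\hat R$ is close to $R$, so it has $\lfloor N/2\rfloor$ simple real roots. Exactly $\nu$ of them are positive, and none is near $\Omega^2$. Hence $\tilde R$ has $\lfloor N/2\rfloor+2$ simple nonzero real roots, of which $\nu+2$ are positive. The degree of $\tilde R$ never exceeds $\lfloor N/2\rfloor+2$, so this remains true for small $\eta>0$. For such $\eta$ the $\tilde p_i$ are Hurwitz, and $(T_1,T_2,\alpha\phi,\beta\psi,\tilde p_1,\tilde p_2)$ is the required configuration.

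Repeated use of Step 3, starting from Step 2, produces every allowed $\nu_0$. \eop

\begin{comment}
Theorems \ref{th:main} and \ref{th:sharp} show that, under (a)--(c), an attainable triple $(\kappa_1,\kappa_2,\nu)$ guarantees GUES if and only if $2\nu\le\kappa_1+\kappa_2$. This is a statement about all systems with a given triple. We do not claim that (d) is necessary for the stability of an individual system.
\end{comment}

\begin{comment}
The bound involves the sum of the indices, although the least possible count depends on their difference. To see the effect, take the unstable system \eqref{eq:comp} with triple $(0,1,1)$ and increase $m$ by one, keeping $p_1$ and $p_2$. The triple becomes $(1,2,1)$, and the new system is GUES. One more derivative of $w$ now has to be continuous, and this excludes the growing solution.
\end{comment}

\section{Numerical examples}

All examples have the form \eqref{eq:comp}, so that $F_i=E_i$ and $z=x$.

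\begin{example}[Index differences larger than one]
Let
\[
E_1=\begin{bmatrix}-2&-3&-2&-1\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad
E_2=\begin{bmatrix}-2&-2&0&0\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix}.
\]
Here $p_1=(1+s+s^2)^2$ and $p_2=1+2s+2s^2$, and the indices are $0$ and $2$. The polynomial $R(\tau)=1-\tau+\tau^2(3-2\tau)$ is positive on $[0,1]$ and has negative derivative on $[1,\infty)$. So $\nu=1$, and by Corollary \ref{cor} the system with continuous state is GUES.

For indices $0$ and $k\ge1$, take any Hurwitz $p_2$ of degree $m-k$ with $p_2(0)=1$, and let $p_1=(1+s)^kp_2$. Then $R(\omega^2)=|p_2(j\omega)|^2\re(1+j\omega)^k$. So $R$ has the largest degree possible and exactly $\lfloor k/2\rfloor$ positive roots, all simple. These properties survive small changes of $p_1$ and $p_2$ that preserve their degrees. Thus for every $k$ the test is passed by a nonempty open set of such pairs.
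\end{example}

\begin{example}[No quadratic Lyapunov function]
Let
\[
E_1=\begin{bmatrix}-3/4&-3/4&-1/2\\1&0&0\\0&1&0\end{bmatrix},\qquad
E_2=\begin{bmatrix}-1&-2&0\\1&0&0\\0&1&0\end{bmatrix}.
\]
The modes are stable and have indices $0$ and $1$. The eigenvalues of $E_1E_2$ are $-1,-1,0$, so the test of \cite{SCZS} does not apply. Since $\nu=0$, the system with continuous state is GUES. For a multiplier $\mu=\mu_0+\mu_1s$ we find
\[
\re[\mu(j\omega)H(\omega)]=\mu_0(1-\omega^2)^2-\mu_1\omega^2\big(\omega^4-\tfrac54\omega^2-\tfrac14\big).
\]
Positivity at $\omega=1$ requires $\mu_1>0$, and positivity for large $\omega$ requires $\mu_1\le0$. By Theorem \ref{th:mult}(ii) there is no common Lyapunov matrix.

Nor are there mode-dependent Lyapunov matrices $P_1,P_2$ whose quadratic form does not increase at switches, as required in \cite[Theorem 1]{SCZS}. Switching in both directions is possible at every point of $\cC_2$. The two forms would therefore agree on $\cC_2$, and $P_1$ would be a common Lyapunov matrix.
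\end{example}

\begin{example}[Continuity cannot be omitted]
Take $m=3$, $p_1=(1+s)^3$ and $p_2=1+s/5$. The indices are $0$ and $2$, and $R(\tau)=1-\frac{12}5\tau-\frac15\tau^2$. Hence $\nu=1$, and the system with continuous state is GUES.

Suppose instead that mode 2 may be entered from any state, with the reset given by its consistency projector as in \cite{LT}. This is the projection onto $\cC_2$ along $\ker E_2^2$, namely $x\mapsto x_1v$ with $v=(1,-5,25)^T$. Starting at $v$, mode 1 gives $x_1(t)=e^{-t}(1-4t+8t^2)$. One time unit in mode 1, followed by the reset and $0.1$ time units in mode 2, maps $v$ to $5e^{-3/2}v$. Since $5e^{-3/2}>1$, the system with resets is unstable.
\end{example}

\section{Conclusions}

We have considered two stable descriptor modes of arbitrary indices, with a rank-one difference and a continuous state or reduced state. Stability can be certified by comparing the number of negative eigenvalues of odd multiplicity of one matrix product with the mean of the two relative indices. This bound is optimal for every pair of relative indices, and the test covers some systems that have no quadratic Lyapunov function. Differences of higher rank, more than two modes, and general resets are not covered by the present test.

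\end{document}
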